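# Adaptivity Gaps for Active Clustering with Independent Memberships

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much more information sequential pairwise queries can collect than queries chosen in batches. We assume that the answers are exact and that the cluster labels are independent with known membership probabilities. If each of the $K$ clusters has a known representative, the worst-case ratio between the best sequential strategy and the best single batch is $(1+o(1))\log K/\log\log K$, and a sorting rule attains this guarantee. Without representatives, the optimal factor has order $\sqrt K$, up to an additive $O(K\log K)$ in the gain. If $K$ may grow with the budget $T$, the worst-case ratio is $T^{1/2+o(1)}$ for one batch and $T^{1/3+o(1)}$ for two. It then stays at $T^{1/3+o(1)}$ for every larger number of batches that is $o(\log T)$.

## 1 Introduction

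Active clustering asks a user whether selected pairs of instances belong together. A sequential method waits for each answer before choosing the next pair, whereas a batch of pairs can be prepared once and distributed to many annotators. It is therefore useful to know how much information is lost by batching.

Sequential methods often maintain neighborhoods of instances known to share a cluster [2, 12]. Deng, Yuan, Fu and Qu [7] combine this structure with metric learning. They estimate membership probabilities, treat the instances as independent, and select queries by expected entropy. Their Theorem 3 compares this procedure, in Kullback–Leibler divergence, with a single batch of the $T$ most uncertain pairs. They interpret the result as information of order $T$ against information of order $\sqrt T$. Related entropy criteria appear in [1, 10].

However, a comparison with one particular batch does not show how large the advantage of sequential querying can be, and the existing theory of adaptivity does not settle this. The round bounds in [3, 6] concern exact recovery of an arbitrary partition. For example, three randomized rounds suffice with $O(nK\log n)$ queries [6]. For monotone submodular objectives, the adaptivity gap is exactly two when the probed outcomes are independent [5]. Pairwise answers are dependent even when the labels are independent, so that theorem does not apply. Logarithmically many batches can be necessary in general adaptive submodular maximization [8], but the hard instance there is not a clustering problem with independent labels.

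In this paper we bound the advantage of every sequential strategy under independent memberships, and we construct examples that match the bounds. For fixed $K$, a separation of $T$ against $\sqrt T$ is impossible once the batch is well chosen. A ratio of $\sqrt T$ does occur when $K$ grows with $T$, and it is the largest possible up to a logarithm. A second batch lowers the exponent to $1/3$, but no $o(\log T)$ number of batches lowers it further. To our knowledge, none of these rates was known.

Section 2 defines the model. Section 3 presents a batch design and three examples. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Materials.

## 2 Notation and Background

There are $n$ instances with independent labels $\ell_i\in\{1,\dots,K\}$. The matrix $R=(r_{ik})$, where $r_{ik}=P(\ell_i=k)$, is known. A query $\{i,j\}$ returns $y_{ij}=\mathbf 1(\ell_i=\ell_j)$, and $Y=(y_{ij})$ represents the partition.

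A strategy with budget $T$ is a decision tree that asks at most $T$ distinct pairs on every string of answers. An *$m$-batch* strategy asks them in at most $m$ groups. The size and content of a group may depend on the answers to earlier groups.

Let $Z$ be the transcript, $\rho^T$ the posterior of $Y$ given $Z$, and $\rho_*$ the point mass at the true partition. Since $Z$ is a function of $Y$,
$$
\mathbb E\,KL(\rho_*\|\rho^T)=H(Y)-H(Z).
$$
We call $H(Z)$ the *gain*. This is the criterion of [7], with exact conditioning in place of their soft constraint penalty. A randomized strategy averages the gains of deterministic ones, so it cannot do better.

Let $I_m(T)$ be the largest gain of an $m$-batch strategy, and $I_\infty(T)$ the largest gain of any strategy. The worst-case ratio is
$$
\Gamma_m(T)=\sup_{n,K,R:\ I_1(T)>0}\ \frac{I_\infty(T)}{I_m(T)}.
$$

We also consider the following counterpart of Condition (III) in [7].

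**Condition (R).** Every cluster $k$ has a *representative*, that is, an instance $i$ with $r_{ik}=1$.

Every strictly positive $R$ is a posterior in the Gaussian model of [7]. Take equal cluster weights, centers $e_1,\dots,e_K$, identity covariance and features $x_i=(\log r_{ik})_{k\le K}$. The gains are continuous in $R$, so zero entries can be approximated. Our examples thus correspond to worst-case feature configurations, and need not be typical samples.

Logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We write
$$
\eta(x)=x\log(1/x),\qquad h(x)=\eta(x)+\eta(1-x),\qquad \psi(a,b)=\eta(a)+\eta(b)-\eta(a+b).
$$
The function $\psi(a,b)=(a+b)h\{a/(a+b)\}$ is nondecreasing in each argument.

## 3 Methodology

### 3.1 A single batch based on representatives

Under Condition (R), a batch can be chosen by sorting.

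> **Algorithm 1.**
> 1. Sort each row as $r_{i(1)}\ge\dots\ge r_{i(K)}$, and let $\varepsilon_{ij}=\sum_{u>j}r_{i(u)}$.
> 2. Compute the scores $\Delta_{ij}=\psi(r_{i(j)},\varepsilon_{ij})$.
> 3. Select the $T$ largest positive scores, or all of them if there are fewer. Break ties toward smaller $j$.
> 4. For each selected $(i,j)$, compare $i$ with the representative of its $j$th most likely cluster.

The scores in a row are nonincreasing, so the algorithm selects an initial segment of each row. By the chain rule and independence, its gain $G$ is the sum of the selected scores.

### 3.2 Examples that favor sequential queries

**Example 1 (rare exceptions).** Let $K\ge3$, $T\ge K^2$ and $\varepsilon=1/\log K$. Take $K$ representatives and $n_0=\lfloor T/(\varepsilon K)\rfloor$ further instances. Each further instance has label 1 with probability $1-\varepsilon$, and otherwise has a uniform label in $\{2,\dots,K\}$. A sequential strategy can spend its budget on the exceptions.

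**Example 2 (one large cluster).** Let $T\ge K\ge4$ and $n=2T$. Each instance has label 1 with probability $K^{-1/2}$, and otherwise has a uniform label in $\{2,\dots,K\}$. One positive answer is likely to supply a representative of the large cluster.

**Example 3 (a tree of hints).** Given $T$ and $m$, put
$$
\lambda=\log_2T,\qquad \Lambda=(1+16\lambda/m)^m,\qquad g=(T/\Lambda)^{1/3},
$$
and suppose that $g\ge64\lambda$. Choose $L$ with $T/(g\lambda)\le2^L<2T/(g\lambda)$. The labels are the leaves of a binary tree of depth $L$, together with $B=\lceil gT\rceil$ background labels. There are three kinds of instances.

- One *probe*, numbered 0, is uniform on the leaves.
- Each non-root node has $T$ *hints*. A hint puts probability $q=8\lambda/T$ on each leaf in the subtree of its node.
- Each leaf has $T$ *targets*. A target puts probability $q'=g/T$ on its leaf.

The remaining mass of each hint and target is at least $1/2$, and is uniform on the background labels. Note that $L\le\lambda$, $q\le q'$ and $K\le3T^{4/3}$.

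Once the label of the probe is known, comparing it with the right targets is informative. The hints reveal that label one level at a time.

## 4 Theory

Throughout, labels are independent, $R$ is known and answers are exact. We begin with the case in which all representatives are available.

**Theorem 1.** *Under Condition (R), for every $T\ge1$ and $x>1$, the gain $G$ of Algorithm 1 satisfies*
$$
I_\infty(T)\le\Big(1+\frac{\log K}{\log x}+6x\Big)G .
$$
*In particular, as $K\to\infty$,*
$$
I_\infty(T)\le(1+o(1))\frac{\log K}{\log\log K}\,G .
$$
*Conversely, uniformly over $T\ge K^2$, Example 1 satisfies*
$$
I_\infty(T)\ge(1-o(1))\frac{\log K}{\log\log K}\,I_1(T).
$$

The leading constant is therefore exact. The upper bound covers strategies that compare uncertain instances with each other, and the lower bound covers every possible batch.

Next we remove the representatives.

**Theorem 2.** *For all $K\ge2$, $R$ and $T\ge1$,*
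$$
I_\infty(T)\le C\sqrt K\,I_1(T)+CK\log K .
$$
*Conversely, for $T\ge K\ge4$, Example 2 satisfies*
$$
I_1(T)\le \frac{CT\log K}{K},\qquad I_2(T)\ge\frac{cT\log K}{\sqrt K}.
$$

In the range $T>K^2$ considered in [7], the two-batch gain in Example 2 dominates the additive term as $K$ grows. Hence the factor $\sqrt K$ cannot be improved there. For fixed $K$, whenever some sequential strategy gains order $T$, so does some single batch.

Our main result allows $K$ to grow with the budget.

**Theorem 3.** *For all $T\ge2$,*
$$
c\sqrt T\le\Gamma_1(T)\le C\sqrt T\log T .
$$
*For all $T\ge 2$ and $m\ge2$,*
$$
\frac{c\,T^{1/3}}{\log T}\Big(1+\frac{16\log_2T}{m}\Big)^{-m/3}\le\Gamma_m(T)\le C\,T^{1/3}\log T .
$$
*Consequently, $\Gamma_m(T)=T^{1/3+o(1)}$ whenever $2\le m=o(\log T)$.*

The exponents can be understood from a single cluster whose representative would yield $Q$ positive answers in $T$ queries. A batch finds a first positive answer as easily as a sequential strategy does, which limits the ratio to about $Q$. Comparing candidates with one another yields about $Q^2/T$ positive answers. This suggests the ratio $\min(Q,T/Q)$ for one batch. A second batch can use the representative so found, which suggests $\min(Q,T/Q^2)$.

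The main difficulty in the upper bound is that negative answers can also create representatives, by elimination. These may in turn help to create others. Lemma 6 controls this cascade.

## 5 Discussion

Under independent memberships, large advantages of sequential querying come from finding representatives. Once they are known, one batch is within a factor $(1+o(1))\log K/\log\log K$ of any selection rule. Without them, a constant-factor guarantee requires $\Omega(\log T)$ batches in the worst case.

Several questions remain. We do not determine the logarithmic factors in Theorem 3, or whether $O(\log T)$ batches always give a constant ratio. We do not know whether the additive term in Theorem 2 is needed. The upper bounds in Theorems 2 and 3 show that good batches exist, but do not give an efficient selection rule. Finally, uncertainty about the metric makes the labels dependent, and that case is outside our model.

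## Supplementary Materials

### S.1 Preliminaries

Write $\beta=I_1(T)$ and $\varphi(x)=\eta(x)+x$. The function $\varphi$ is concave and increasing on $[0,1]$. We use the elementary bounds
$$
h(x)\le\varphi(x)\le u+x\log(1/u)\quad(0<u\le1),
$$
$$
\max\{x,\tfrac23\varphi(x)\}\le h(x)\le2\eta(x)\quad(x\le\tfrac12).
$$
An instance is *touched* if it appears in a query, and *matched* if it receives a positive answer. A *cell* is a pair $(i,k)$ of an instance and a label. A run *examines* $(i,k)$ if it compares $i$ with an instance labeled $k$. Every run touches at most $2T$ instances and examines at most $2T$ cells.

**Blank runs.** Fix a strategy, an instance $i$ and the other labels $\ell_{-i}$. The *blank run* gives $i$ a symbol that no other instance has. Let $k_1,\dots,k_d$ be the distinct labels compared with $i$ in this run, in order. Put
$$
p_j=r_{ik_j},\qquad S_j=1-\sum_{u<j}p_u,\qquad t_i=\sum_{j\le d}S_j .
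$$
The real run follows the blank run until $i$ is matched. It therefore follows it as far as the comparison with $k_j$ with conditional probability $S_j$. Hence
$$
\sum_i\mathbb E t_i\le2T. \tag{1}
$$
Whether $i$ is touched does not depend on $\ell_i$. Also, with $P_i=\sum_jp_j$,
$$
\sum_jS_jp_j\ge\int_0^{P_i}(1-x)\,dx\ge P_i/2. \tag{2}
$$

Let $J_i=j$ if $\ell_i=k_j$, and $J_i=\infty$ if there is no such $j$. We write $H(J_i)$ for its entropy with $\ell_{-i}$ fixed. Given $\ell_{-i}$, the transcript is a function of $J_i$. The standard tensorization argument for entropy (see [4, Chapter 4]) gives
$$
H(Z)=\sum_iI(\ell_i;Z\mid\ell_{<i})\le\sum_iI(\ell_i;Z\mid\ell_{-i})\le\sum_i\mathbb EH(J_i), \tag{3}
$$
where $I(\cdot\,;\cdot)$ is mutual information and the first inequality uses independence.

The next lemma relates guessing to entropy, in the spirit of Massey [9].

**Lemma 1.** *If the largest probability in the law of $\ell_i$ is $p$, then every list $k_1,\dots,k_d$ satisfies $H(J_i)\le3t_ih(p)$.*

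*Proof.* Assume $d\ge1$, so that $t=t_i\ge1$. The chain rule gives $H(J_i)=\sum_jS_jh(p_j/S_j)$.

If $p\le1/2$, then $P_i\le2pt$ by (2). By Jensen's inequality,
$$
H(J_i)\le t\varphi(P_i/t)\le2t\varphi(p)\le3th(p).
$$
If $p>1/2$, the most likely label contributes at most $\psi(p,1-p)=h(p)$. The other labels contribute at most $t\varphi\{(1-p)/t\}\le\frac32th(p)$. ∎

For a set $E$ of pairs, let $\pi_{ik}$ be the probability that some neighbor of $i$ in $E$ has label $k$.

**Lemma 2.** *The batch $E$ has gain at least $\frac1{12}\sum_{i,k}\pi_{ik}h(r_{ik})$.*

*Proof.* Assign each instance to the left or right by a fair coin. Keep only the crossing pairs, and condition on the left labels. This cannot increase the entropy, and it makes the answers of different right instances independent.

Suppose that a right instance $i$ is compared with the label set $\mathcal C_i$. Its answers have entropy at least $\sum_{k\in\mathcal C_i}\eta(r_{ik})$, and at least $h(r_{ik})$ for each $k\in\mathcal C_i$. At most one $r_{ik}$ exceeds $1/2$, so the entropy is at least $\frac13\sum_{k\in\mathcal C_i}h(r_{ik})$. Finally, $i$ is on the right and $k\in\mathcal C_i$ with probability at least $\pi_{ik}/4$. ∎

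For each label $k$, fix a *leader* $a(k)$ that maximizes $r_{ik}$ over $i$. Call $(i,k)$ a *follower cell* if $i\ne a(k)$. Apply Lemma 2 to the pairs $\{i,a(k)\}$, split into two sets of at most $T$ pairs. This shows that every set $\mathcal F$ of at most $2T$ follower cells satisfies
$$
\sum_{(i,k)\in\mathcal F}r_{ik}h(r_{ik})\le\sum_{(i,k)\in\mathcal F}r_{a(k)k}\,h(r_{ik})\le24\beta. \tag{4}
$$

### S.2 Proof of Theorem 1

**Upper bound.** Let $\mu=G/T$. Every score above $\mu$ is selected, since otherwise the selected scores would sum to more than $G$.

Suppose that row $i$ has $u$ scores above $\mu$. Let $U_i=\ell_i$ if this label is among the $u$ most likely ones, and $U_i=*$ otherwise. Then $\sum_iH(U_i)\le G$.

Put $\varepsilon=P(U_i=*)$. The largest probability $p$ of the conditional law given $U_i=*$ satisfies $\varepsilon h(p)=\Delta_{i,u+1}\le\mu$. Under this law, the quantity corresponding to $t_i$ is at most $t_i/\varepsilon$. Lemma 1 gives
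$$
H(J_i)\le H(U_i)+\varepsilon H(J_i\mid U_i=*)\le H(U_i)+\min\{\varepsilon\log K,\ 3\mu t_i/\varepsilon\}.
$$
If $\varepsilon\le1/x$, then $H(U_i)\ge\varepsilon\log x$, so the minimum is at most $H(U_i)\log K/\log x$. Otherwise it is at most $3x\mu t_i$. Summing with (1) and (3) proves the first bound. The choice $x=\log K/(\log\log K)^2$ proves the second.

**Lower bound.** In Example 1, compare each instance with representatives $1,2,\dots$ until it is matched. The total cost has mean at most $n_0(1+\varepsilon K/2)=(\frac12+o(1))T$, and variance at most $n_0\varepsilon K^2\le TK$. By Chebyshev's inequality, the procedure finishes within budget with probability $1-O(1/K)$. Therefore
$$
I_\infty(T)\ge n_0\varepsilon\log(K-1)-O(n_0\log K/K)=(1-o(1))n_0 .
$$

For a batch, first reveal which instances are exceptions. This has entropy $n_0h(\varepsilon)$. Given this information, each fixed query has conditional entropy at most $\varepsilon h\{1/(K-1)\}$. Hence
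$$
I_1(T)\le n_0\varphi(\varepsilon)+T\varepsilon\,\varphi\{1/(K-1)\}=n_0\,\frac{\log\log K+2+o(1)}{\log K}. \qquad ∎
$$

### S.3 Proof of Theorem 2

**Upper bound.** We bound the sum in (3). The leaders contribute at most $K\log K$. Call any other instance *peaked* if its largest probability $p$ exceeds $K^{-1/4}$, and *flat* otherwise. If $K<16$, call all of them peaked.

A peaked instance satisfies $H(\ell_i)\lesssim\sqrt K\,p\,h(p)$. For $p\le1/2$, this follows from $p^2\log(1/p)\gtrsim K^{-1/2}\log K$. For $p>1/2$, it follows from $H(\ell_i)\le h(p)+(1-p)\log K$. Moreover,
$$
\mathbb EH(J_i)\le P(i\text{ is touched})\,H(\ell_i).
$$
So the peaked instances contribute at most the sum of their $2T$ largest entropies. By (4), this is $O(\sqrt K\beta)$.

For a flat instance with $d\ge1$, we have $H(J_i)\le h(P_i)+P_i\log K\le1/K+2P_i\log K$. Using (2) and $P_i\le1$,
$$
H(J_i)\lesssim\log K\sum_{j:\,p_j>K^{-1/2}}S_jp_j+\frac{\log K}{\sqrt K}\min(t_i,\sqrt K). \tag{5}
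$$
For $K^{-1/2}<r\le K^{-1/4}$, we have $r\log K\le4\sqrt K\,r\,h(r)$. The cell $(i,k_j)$ is examined with conditional probability at least $S_j$. Applying (4) to the cells examined in each run shows that the first terms in (5) have expected total $O(\sqrt K\beta)$.

For the second terms, put $\tau_i=\mathbb E\min(t_i,\sqrt K)$ and $\tau=\sum_{i\text{ flat}}\tau_i\le2T$. Their expected total is $\tau\log K/\sqrt K$. If $\tau<4K^{3/2}$, this is $O(K\log K)$.

Otherwise, include each flat pair $\{i,j\}$ in a random batch independently with probability $\tau_i\tau_j/\tau$. The expected size is at most $T$. A batch $E$ has gain at most $\lceil|E|/T\rceil\beta$ by subadditivity, so the expected gain is at most $2\beta$.

Let $\nu_k=\sum_{j\text{ flat}}\tau_jr_{jk}/\tau$. The labels with $\nu_k\ge1/(2K)$ carry at least half of the mass of $\nu$. For these labels,
$$
\mathbb E\pi_{ik}\ge1-\exp\{-\tau_i(\nu_k-\tau_i/\tau)\}\ge\tau_i/(8K).
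$$
Flatness gives $h(r_{ik})\ge\frac14r_{ik}\log K$. Lemma 2 now yields $\beta\gtrsim\tau\log K/K$, which completes the upper bound.

**Lower bound.** In Example 2, a pair is positive with probability between $1/K$ and $2/K$. Thus $I_1(T)\le T\varphi(2/K)$.

For two batches, first query $\lfloor T/2\rfloor$ disjoint pairs. Some answer is positive with probability at least $1-e^{-1/3}$. Given this, the first positive pair has label 1 with probability at least $1/2$. Then compare one of its members with $\lfloor T/2\rfloor$ untouched instances. Conditioning on the labels used in the first batch shows that the gain is at least $cT\,h(K^{-1/2})$. ∎

### S.4 Proof of the upper bounds in Theorem 3

A decision tree contains fewer than $2^T$ pairs, so $I_\infty(T)\le2^T\beta$. We may therefore assume that $T$ exceeds a large absolute constant.

Call a label $k$ *common* if at least two instances have $r_{ik}>1/2$. Such instances are *tied*, and $k$ is their *usual label*. A tied instance *deviates* if it takes another label, which has probability $\varepsilon_i<1/2$. All other instances are *free*. A *free cell* is a follower cell of a free instance.

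Every free cell has $r_{ik}\le1/2$. If $i$ is free and $k$ is common, then $(i,k)$ is a free cell. By (4) and the Cauchy–Schwarz inequality, every set of at most $2T$ free cells satisfies
$$
\sum r_{ik}^2\le24\beta,\qquad\sum r_{ik}\le\sqrt{48T\beta},\qquad\sum_{k\text{ common}}r_{ik}\le48\beta. \tag{6}
$$
Every set of at most $2T$ tied instances satisfies
$$
\sum\varepsilon_i\le\sum h(\varepsilon_i)\le96\beta. \tag{7}
$$
Indeed, those that do not lead their usual label contribute at most $48\beta$ by (4). Each leader can be replaced by another instance with the same usual label and no smaller $\varepsilon_i$, which gives a further $48\beta$.

For a set $E$ of pairs, write $w_k(E)=\sum_{\{i,j\}\in E}r_{ik}r_{jk}$.

**Lemma 3.** *Let $E$ be a fixed set of at most $T$ pairs of free instances. Its expected number of matched instances is at most $24\beta$, and $\sum_k\min\{1,w_k(E)\}\le96\beta$.*

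*Proof.* The expected number of matched instances with label $k$ is $\mu_k=\sum_ir_{ik}\pi_{ik}$. In every outcome, at least half of these instances differ from $a(k)$. Free cells satisfy $r_{ik}\le h(r_{ik})$, so Lemma 2 gives $\sum_k\mu_k\le24\beta$.

Fix $k$, and let $\sigma_i$ be the sum of $r_{jk}$ over the neighbors $j$ of $i$. Since $\pi_{ik}\ge\frac12\min(1,\sigma_i)$, the number $u=\sum_ir_{ik}\min(1,\sigma_i)$ is at most $2\mu_k$. Pairs with an endpoint satisfying $\sigma_i\le1$ contribute at most $u$ to $w_k(E)$. The other pairs contribute at most $u^2$. Hence $\min\{1,w_k(E)\}\le2u\le4\mu_k$. ∎

Now fix a sequential strategy. Let $D$ be the number of touched tied instances that deviate, and $M$ the number of matched free instances. Being touched is independent of an instance's own label, so (7) gives $\mathbb ED\le96\beta$.

**Lemma 4.** $H(Z)\le97\beta+(2\mathbb ED+\mathbb EM)\log(3eT)$.

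*Proof.* Encode each query by three bits. The first two record, for each endpoint, whether it is a newly touched tied instance that deviates. Merge all non-deviating tied instances with the same usual label into one node. The third bit records whether the answer is positive and joins nodes not already connected by positive answers. These $3T$ bits, padded with zeros if necessary, determine $Z$.

The answers marked by the third bit form a forest with at most one merged node per tree. The total number $N$ of ones is therefore at most $2D+M$.

The event $N=0$ is determined by the answers and deviation indicators along one fixed path of the strategy. By (7), its indicator has entropy at most $\beta+96\beta$. Given $N\ge1$, put $\bar N=\mathbb E(N\mid N\ge1)\ge1$. The bits then have entropy at most $3T\varphi\{\bar N/(3T)\}\le\bar N\log(3eT)$. Multiplying by $P(N\ge1)$ proves the lemma. ∎

To bound $M$, we track which labels have been found. Fix an integer $\kappa\ge0$.

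- Common labels are *open* from the start. The others are *closed*.
- When a query is chosen, the labels of its tied endpoints are opened, one at a time.
- If the answer is positive, the shared label is opened.
- As soon as $\kappa$ closed labels have been opened in these ways, all remaining labels are declared open.

Let $O$ be the set of initially closed labels opened by the second and third rules, and put $A=|O|\le\kappa$. The status of a label at a query means its status just before the answer. Let $W$ be the sum of $r_{ik}$ over the free cells examined while $k$ is open.

**Lemma 5.** $\mathbb EM\le8\mathbb EA+20\mathbb EW+2\mathbb ED$.

*Proof.* Let $F$ count the matched free instances that do not lead their realized label. A matched free instance that does lead its label has a partner counted by $F$ or $D$, because that label is not common. Different such leaders have different labels, and hence different partners. Thus $M\le2F+D$.

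Fix a free instance $i$ and $\ell_{-i}$. The conditional probability that $F$ counts $i$ is the sum of $p_j$ over the follower cells in its blank run. Split these terms into three classes.

1. The label $k_j$ is closed at its first comparison. If $\ell_i=k_j$, then $i$ takes part in an opening. Over all $i$, these terms contribute at most $2\mathbb EA$.
2. The label is open and $S_j\ge1/5$. Since $p_j\le5S_jp_j$, these terms contribute at most $5\mathbb EW$.
3. The label is open and $S_j<1/5$. These terms sum to less than $1/5$. If there is one, then $i$ is matched with conditional probability above $4/5$. They contribute at most $\mathbb EM/4$.

Hence $\mathbb EF\le2\mathbb EA+5\mathbb EW+\mathbb EM/4$. Substitute this into $M\le2F+D$. ∎

The next lemma says that a sequential strategy cannot open labels much faster than a batch produces matches.

**Lemma 6.** *If $4\kappa+96\beta<\lfloor\sqrt T\rfloor$, then $\mathbb EA\lesssim\beta$.*

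*Proof.* Put $\delta=1/54$. Call a free instance $i$ *exhausted* if, at some moment before the cap $\kappa$ is reached, it is unmatched and the labels already compared with it have $r_i$-mass above $1-\delta$. Let $X$ count the exhausted instances.

A positive answer that opens a label joins two free instances that were both unmatched. Let $A_0$ count these openings when neither endpoint is yet exhausted. Then
$$
A\le D+X+A_0. \tag{8}
$$

*Step 1: openings without exhaustion.* Let $E$ be the random set of free pairs asked in the run. Fix $k$. Call a query *early* if the free pairs asked up to and including it have $w_k$ at most 1.

Let $\mathcal E_{ij}$ be the event that $\{i,j\}$ is early and opens $k$ in the way counted by $A_0$. Fix all other labels, and blank $i$ and $j$ with different symbols. The event $\mathcal E_{ij}$ is possible only if this run asks $\{i,j\}$ early, with previously compared mass at most $1-\delta$ at each endpoint. In that case, the real run asks $\{i,j\}$ early with conditional probability at least $\delta^2$. The conditional probability of $\mathcal E_{ij}$ is at most $r_{ik}r_{jk}$. Therefore
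$$
\sum_{\{i,j\}}P(\mathcal E_{ij})\le\delta^{-2}\sum_{\{i,j\}}r_{ik}r_{jk}P(\{i,j\}\text{ is asked early})\le\delta^{-2}\,\mathbb E\min\{1,w_k(E)\}.
$$
An opening that is not early requires $w_k(E)>1$. Sum over $k$, and apply Lemma 3 to each realization of $E$. This gives
$$
\mathbb EA_0\le96(1+\delta^{-2})\beta .
$$
Treating a realized path as a fixed batch is the dry-run device used in stochastic probing [5].

*Step 2: a covering bound.* Let $O'$ be any set of at most $\kappa$ labels. Let $v$ be the number of free instances with $r_i(O')\ge1/4$. Choose $u=\min(v,\lfloor\sqrt T\rfloor)$ of them and query all their pairs. At most $|O'|$ of the chosen instances with labels in $O'$ remain unmatched. Lemma 3 gives $u/4-|O'|\le24\beta$. The hypothesis then forces $u=v$, so
$$
v\le4|O'|+96\beta. \tag{9}
$$

*Step 3: exhaustion.* Fix a free instance $i$ and $\ell_{-i}$. Exhaustion is possible only if the blank run compares $i$ with mass above $1-\delta$ before the cap is reached. Its conditional probability is then below $\delta$. Consider the labels compared up to that point, each with its status at its first comparison.

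If the closed ones have mass at least $1/8$, then $i$ takes part in an opening with conditional probability at least $1/8$. At most $2A$ free instances do so in any run.

Otherwise, let $j$ be the first index at which the open ones have accumulated mass at least $1/2$. Then $S_j\ge3/8$. If the real run follows the blank run as far as this comparison, then either the common labels examined for $i$ have mass at least $1/4$, or $r_i(O)\ge1/4$. In any run, at most $192\beta$ instances have the first property, by (6). At most $4A+96\beta$ have the second, by (9).

Summing over $i$,
$$
\mathbb EX\le\delta\Big\{16\,\mathbb EA+\tfrac83(4\mathbb EA+288\beta)\Big\}\le\tfrac12\mathbb EA+15\beta .
$$
Substituting the bounds on $D$, $X$ and $A_0$ into (8) proves the lemma. ∎

**One batch.** If $\beta\ge1$, take $\kappa=0$. Then $A=0$, and (6) gives $W\lesssim\sqrt T\beta$. If $\beta<1$, take $\kappa=1$. Lemma 6 gives $P(A=1)\lesssim\beta$, so
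$$
\mathbb EW\le48\beta+\sqrt{48T\beta}\,P(A=1)\lesssim\sqrt T\beta .
$$
In both cases, Lemmas 4 and 5 give $H(Z)\lesssim\beta\sqrt T\log T$.

**Two batches.** Put
$$
\beta_2=I_2(T)\ge\beta,\qquad\gamma=T^{1/3},\qquad s=\lfloor48\beta_2\rfloor+1,\qquad\theta=8s/\gamma^2 .
$$

**Lemma 7.** *Suppose that $s\le\gamma/32$. For every $k$, the sum of $r_{ik}$ over free instances with $\theta<r_{ik}\le1/\gamma$ is less than $2\gamma+2$.*

*Proof.* Otherwise there are disjoint sets $V_1,V_2$ of such instances, each with $\sum r_{ik}\in[\gamma,\gamma+1]$. Each set has at most $2\gamma/\theta=T/(4s)$ members.

Divide $V_1$ into groups of size $s+1$, and discard the remainder, whose mass is at most $s/\gamma\le 1$. There are at most $T/8$ pairs within groups. Their weight $w_k$ is at least $\frac12(\gamma-1)s\theta\ge2s^2/\gamma$. Each pair has weight at most $\gamma^{-2}$, so we can delete pairs until the weight $w$ satisfies
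$$
\min(2s^2/\gamma,\ 1/16)\le w\le1/8 .
$$
The remaining pairs form the first batch. If its positive answers form at most $s$ nontrivial components, compare one member of each with all of $V_2$. This second batch has at most $T/4$ pairs.

Condition on $\ell_i=\ell_j=k$ for one pair of the first batch. Another pair has both labels equal to $k$ with probability at most $w+2s/\gamma\le3/16$. By Lemma 3 and Markov's inequality, the pairs avoiding $i$ and $j$ match at least $2s$ instances with probability at most $1/4$. If neither event occurs, then $\{i,j\}$ is the only positive pair labeled $k$, and there are at most $s$ nontrivial components.

These favorable events are disjoint for different pairs. So the second batch compares $V_2$ with an instance labeled $k$ with probability at least $w/2$. Given the labels in $V_1$, it then has entropy at least $\sum_{i\in V_2}h(r_{ik})\ge\gamma$. Hence
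$$
\beta_2\ge w\gamma/2\ge\min(s^2,\gamma/32)\ge s>\beta_2,
$$
a contradiction. ∎

If $s>\gamma/32$, then $\beta_2\gtrsim\gamma$. Take $\kappa=0$, so that $A=0$ and $W\le\sqrt{48T\beta_2}\lesssim\gamma\beta_2$.

If $s\le\gamma/32$, take $\kappa=\lceil\gamma\rceil$. Lemma 6 applies because $T$ is large, and gives $\mathbb EA\lesssim\beta$. We bound $W$ in three cases.

- If $A=0$, then $W\le48\beta$.
- If $A=\kappa$, then $W\le\sqrt{48T\beta}\lesssim\gamma^2\le\gamma A$.
- If $0<A<\kappa$, common labels contribute at most $48\beta$. Cells with $r_{ik}>1/\gamma$ contribute at most $24\gamma\beta$, by (6). Cells with $r_{ik}\le\theta$ contribute at most $2T\theta=16s\gamma$. The remaining cells contribute at most $(2\gamma+2)A$, by Lemma 7.

Since $sP(A\ge1)\le48\beta_2+\mathbb EA$, we obtain $\mathbb EW\lesssim\gamma\beta_2$.

For either range of $s$, Lemmas 4 and 5 give $H(Z)\lesssim\beta_2T^{1/3}\log T$. Finally, $\Gamma_m\le\Gamma_2$ for $m\ge2$. ∎

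### S.5 Proof of the lower bounds in Theorem 3

Example 2 with $K=T$ gives $\Gamma_1(T)\gtrsim\sqrt T$. It remains to show that $\Gamma_m(T)\gtrsim g/\lambda$, in the notation of Example 3. Since $\Gamma_m\ge1$, we may assume that $g\ge64\lambda$.

**A sequential strategy.** Start at the root. Compare the probe alternately with unused hints of the two children of the current node. After a positive answer, move to the corresponding child.

With an unlimited supply of hints, the expected cost of reaching a leaf is at most $2L/q\le T/4$. With probability at least $1/2$, the leaf is therefore reached within $T/2$ queries, for which the actual supply suffices. Then compare the probe with $\lfloor T/2\rfloor$ targets of that leaf. This gives
$$
I_\infty(T)\ge\tfrac12\lfloor T/2\rfloor\,h(g/T)\gtrsim g\lambda. \tag{10}
$$

**Every $m$-batch strategy.** Put $\xi_i=\mathbf 1(\ell_i=\ell_0)$. The *ideal run* answers each query $\{i,j\}$ by $\xi_i\xi_j$.

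*Step 1: the real run is usually ideal.* Condition on $\ell_0$ and all the $\xi_i$, which fixes the ideal run. One of its answers is wrong only if $\xi_i=\xi_j=0$ and $\ell_i=\ell_j$. The labels remain independent under this conditioning, and conditioning on $\xi_i=0$ at most doubles each probability. The two runs therefore differ with probability at most
$$
4T\,(2^Lq^2+q'^2+1/B)\lesssim\lambda/g, \tag{11}
$$
where we used $2^L<2T/(g\lambda)$ and $g^3\le T$.

*Step 2: the ideal run rarely finds a target.* Modify the ideal run by setting $\xi_i=0$ for all targets. Let $z$ list the bits $\xi_i$ of the hints that it touches. We claim that
$$
\sum_z\max_kP(z\mid\ell_0=k)\le\Lambda. \tag{12}
$$
The left side is the Shtarkov sum [11] of the observations.

Consider a batch that touches $u$ new hints, and order them by nondecreasing depth. The all-zero outcome contributes at most 1 to the corresponding sum for this batch. Group the other outcomes by their last nonzero bit, say that of a hint at node $v$. Such an outcome requires $k$ to lie in the subtree of $v$. All earlier hints have depth at most that of $v$, so their bits have the same law for every such $k$. Each group therefore contributes at most $q$, and the sum for the batch is at most $1+qu$.

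Along any run, the numbers $u_1,\dots,u_m$ of new hints total at most $2T$. Hence
$$
\prod_{b=1}^m(1+qu_b)\le(1+2Tq/m)^m=\Lambda .
$$
Now bound the maximum in (12) by the product of the maxima for the separate batches. Dividing the $b$th factor by $1+qu_b$ gives a subprobability kernel, and the products of these kernels sum to at most 1. This proves (12).

The list $z$ determines the number $n_k(z)$ of touched targets at each leaf $k$, and $\sum_kn_k(z)\le2T$. Given $\ell_0$, the target bits are independent of $z$. The ideal and modified runs agree until a target with $\xi_i=1$ is touched. This happens with probability at most
$$
\sum_z\sum_k2^{-L}P(z\mid\ell_0=k)\,n_k(z)\,q'\le2g\Lambda\,2^{-L}\le2\lambda/g. \tag{13}
$$

*Step 3: counting positive answers.* Read the real transcript one query at a time. Let $N$ count the positive answers that are not implied by earlier positive answers through transitivity. These answers form a forest, so $N$ is at most the number of matched instances other than the probe.

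Outside the two events bounded in (11) and (13), every such instance is a touched hint with $\xi_i=1$. The expected number of these hints is at most $2Tq=16\lambda$.

We also need a tail bound for $N$. Given the past and all other labels, an unmatched hint or target has its prior law conditioned to avoid at most $T$ labels. The remaining mass is at least $\frac12(1-T/B)\ge1/3$. Each label has prior probability at most $q'$. A query therefore matches a new hint or target with conditional probability at most $3q'$, and it matches at most two. Thus $N$ is stochastically dominated by twice a $\mathrm{Bin}(T,3q')$ variable. The Chernoff bound gives $P(N>12g)\le e^{-g}$.

Combining these estimates,
$$
\mathbb EN\le16\lambda+12g\cdot O(\lambda/g)+Te^{-g}\lesssim\lambda .
$$
The positions of these $N$ answers determine the transcript. Therefore
$$
H(Z)\le T\varphi(\mathbb EN/T)\le1+\mathbb EN\log T\lesssim\lambda^2 .
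$$
Together with (10), this gives $\Gamma_m(T)\gtrsim g/\lambda$. If $m=o(\log T)$, then $\log\Lambda=m\log(1+16\lambda/m)=o(\log T)$, which proves the last assertion of the theorem. ∎
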